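# Exponential Complexity of the Nonlinear $P_*(\kappa)$ Complementarity Problem for Every $\kappa>0$

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The polynomial complexity of the monotone linear complementarity problem is known to survive two extensions, to $P_*(\kappa)$-matrices and to nonlinear monotone maps. We show that it does not survive both together. We consider uniformly $P_*(\kappa)$ maps on $\Re^n$ whose Lipschitz constant, inverse modulus and value at the origin are at most $2^L$, and we ask for a point with residual at most $2^{-L}$. For every $\kappa\in(0,1]$ and $L\ge 80n^2\log_2(2n)+6n\log_2(1/\kappa)$, we prove that (i) any randomized method needs more than $(L/(16n))^n$ evaluations of the map and its derivatives, even for smooth maps with a unique, strictly complementary solution, and (ii) nested bisection needs at most $(16nL)^n$ evaluations. In fixed dimension, the complexity is thus $O(L)$ for $\kappa=0$ and $\Theta(L^n)$ for each such $\kappa>0$. When the map is given by a polynomial-time program and $L$ is part of the input, we show that the problem is at least as hard as the promise version of Unique End of Potential Line, and hence as the linear complementarity problem with an arbitrary $P$-matrix.

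**KEY WORDS.** Nonlinear complementarity problem, $P_*(\kappa)$-map, uniform $P$-function, path-following method, oracle complexity.

## 1 Introduction

The theory of interior-point methods for the monotone linear complementarity problem (LCP) has been extended in two directions. The first replaces positive semidefinite matrices by $P_*(\kappa)$-matrices, at the cost of a factor polynomial in $\kappa$ [12], [18] (see [14] for recent work on the LCP). Tseng [21], for example, remarks that his analysis of an infeasible predictor-corrector method carries over to such matrices. The second replaces the affine map by a nonlinear one [2], [19], [22]. The two directions are combined in [11], [17].

The polynomial iteration bounds in these works on nonlinear maps rest on a smoothness hypothesis, such as the scaled Lipschitz condition, whose constant enters the bound polynomially. For monotone maps, polynomial solvability does not depend on such a hypothesis, because the ellipsoid method applies [13]. One might expect the same of $P_*(\kappa)$-maps, at least when $\kappa$ is small. In this paper, we show that this fails for every $\kappa>0$, and we determine what the complexity is.

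The problem is to find, for a given $F:\Re^n\to\Re^n$, an $x^*$ satisfying

$$x^*\ge0,\qquad F(x^*)\ge0,\qquad (x^*)^TF(x^*)=0. \tag{1.1}$$

For $\kappa\ge0$, let

$$\langle u,v\rangle_\kappa=u^Tv+4\kappa\sum_{i=1}^n\max\{u_iv_i,0\}.$$

Then $F$ is a $P_*(\kappa)$-map if $\langle x-x',F(x)-F(x')\rangle_\kappa\ge0$ for all $x,x'$ [17], [23]. The case $\kappa=0$ is monotonicity. We denote by $\mathcal F(n,\kappa,L)$ the set of maps satisfying, for all $x,x'\in\Re^n$,

$$\langle x-x',F(x)-F(x')\rangle_\kappa\ge2^{-L}\|x-x'\|^2, \tag{1.2}$$

$$\|F(x)-F(x')\|\le2^L\|x-x'\|,\qquad \|F(0)\|\le2^L, \tag{1.3}$$

where $\|\cdot\|$ is the $\infty$-norm. For $\kappa\le1$ we have

$$\langle u,v\rangle_\kappa\le5n\max\{0,u_1v_1,\dots,u_nv_n\}. \tag{1.4}$$

Hence these maps are uniform $P$-functions, and (1.1) has exactly one solution [16]. We call $x$ an *approximate solution* if $\|\min\{x,F(x)\}\|\le2^{-L}$, with the minimum taken componentwise. For $\kappa=0$ and $L\ge\log_2(2n)$, the ellipsoid method finds one with $O(n^2L)$ evaluations of $F$.

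Our first two results assume that $0<\kappa\le1$ and

$$L\ge80n^2\log_2(2n)+6n\log_2(1/\kappa). \tag{1.5}$$

We show that (i) finding an approximate solution takes more than $(L/(16n))^n$ evaluations, even if randomization is allowed and each evaluation returns derivatives of all orders (Thm. 3.1), and (ii) $(16nL)^n$ evaluations of $F$ alone suffice (Thm. 4.1). For fixed $n$ and $\kappa$, nested bisection is therefore optimal up to a constant factor. For $\kappa=2^{-n}$ and a suitable $L=O(n^2\log n)$, more than $n^n$ evaluations are needed. We also show that (iii) if $F$ is given by a polynomial-time program, then the problem is at least as hard as the promise version of Unique End of Potential Line [7] (Thm. 5.1). Results (i) and (iii) hold for $\kappa>1$ as well, since the class grows with $\kappa$.

The hard maps are badly conditioned and are not polynomials of low degree. Our results do not exclude methods whose cost is polynomial in $2^L$, and they do not settle the complexity of the $P$-matrix LCP.

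Exponential evaluation bounds are known for Brouwer fixed points [9] and for continuous local search [10], but the maps used there are not designed to be $P$-functions. We know of no earlier superpolynomial bound for uniform $P$-functions. In two related settings the known results are quite different. If $T$ is an $\infty$-norm contraction of a cube, then $x-T(x)$ is a uniform $P$-function, and an approximate zero can be found with polynomially many evaluations [5]. For unique sink orientations, the discrete counterpart of $P$-functions, the lower bound of [20] is nearly quadratic.

Our construction draws on the nested searches in the one-permutation discrete contraction problem of [7] and in the two-dimensional lower bound for Tarski fixed points in [6]. The main new step is to turn a search that is nested in one fixed order of the coordinates into a map that is arbitrarily close to monotone in the $P_*$ sense.

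Throughout, $e$ is the vector of ones, $\log$ is the base-2 logarithm, and $\|\cdot\|$ also denotes the matrix norm induced by the $\infty$-norm. For $z\in\Re^n$ we write $z_{<k}=(z_1,\dots,z_{k-1})$. The empty vector has norm $0$.

## 2 A Family of Nested $P_*$-Maps

Fix $n\ge1$ and $\kappa\in(0,1]$. Let $\alpha$ be the largest power of $1/2$ satisfying

$$\alpha\le\kappa\,2^{-8n}/(16n). \tag{2.1}$$

Then $\log(1/\alpha)\le13n+\log(1/\kappa)$. Let $U$ be the invertible rational matrix defined by

$$U(\pi(1),\dots,\pi(n))^T=(\pi(n+1),\dots,\pi(2n))^T$$

for all polynomials $\pi$ of degree less than $n$.

The idea is to hide a triangular system $z_k=a_k(z_{<k})$, $k=1,\dots,n$. The $k$th equation will affect the map only inside a thin layer in which all later equations nearly hold. The change of variables $U$ then makes the map $P_*(\kappa)$.

**Construction 2.1** *Choose any $\tau\in(0,\alpha^n]$ and any odd nondecreasing $\sigma:\Re\to[-1,1]$ that has Lipschitz constant $2$ and equals $1$ on $[1,\infty)$. For $k=1,\dots,n$, choose any $a_k:\Re^{k-1}\to[0,\alpha]$ with Lipschitz constant $\alpha$ (so $a_1$ is a number). For $z\in\Re^n$, let*

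$$r_k=z_k-a_k(z_{<k}),\quad s_k=\sigma(r_k/\tau),\quad g_k=\prod_{j>k}(1-s_j^2),\quad G_k=\alpha^{n-k}s_kg_k, \tag{2.2}$$

*where $g_k$ is also defined for $k=0$. Let $G=(G_1,\dots,G_n)^T$ and*

$$F(x)=U^TG(U(x-e))+\alpha^n(x-e). \tag{2.3}$$

Our first lemma gives the property of $U$ that we need. It is a quantitative form of the fact that a nonzero word of a Reed–Solomon code and a nonzero word of its dual have overlapping supports (see [15]).

**Lemma 2.1** *We have $\|U\|\le8^n$ and $\|U^{-1}\|\le8^n$. For any $u,q\in\Re^n$, the vectors $p=Uu$ and $f=U^Tq$ satisfy*

$$\sum_{k=1}^n|p_kq_k|+\sum_{i=1}^n|u_if_i|\ge2^{-8n}\|p\|\|q\|. \tag{2.4}$$

**Proof.** For a polynomial $\pi$ of degree less than $n$, let $\|\pi\|$ be the largest value of $|\pi|$ on the nodes $1,\dots,2n$. Take any nodes $m_1<\dots<m_n$ and any other node $m$. Then

$$\prod_{j\ne i}|m-m_j|\le\frac{(2n-1)!}{n!},\qquad \prod_{j\ne i}|m_i-m_j|\ge(i-1)!\,(n-i)!.$$

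Lagrange's formula therefore yields

$$\|\pi\|\le\binom{2n-1}{n}2^{n-1}\max_i|\pi(m_i)|\le8^n\max_i|\pi(m_i)|.$$

This proves the bounds on $U$ and $U^{-1}$. It also shows that $|\pi(m)|\ge8^{-n}\|\pi\|$ for at least $n+1$ of the $2n$ nodes.

Let $\omega_m=(-1)^m\binom{2n-1}{m-1}$, so that $1\le|\omega_m|\le4^n$. Choose $\pi$ and $\chi$ of degree less than $n$ with $\pi(i)=u_i$ and $-\omega_{n+k}\chi(n+k)=q_k$ for all $i,k$. Since $\pi\chi$ has degree at most $2n-2$, its difference of order $2n-1$ vanishes, that is, $\sum_{m=1}^{2n}\omega_m\pi(m)\chi(m)=0$. Thus

$$q^TUu=\sum_{i=1}^n\omega_i\chi(i)u_i.$$

This holds for every $u$, so $f_i=\omega_i\chi(i)$. The lefthand side of (2.4) is then $\sum_{m=1}^{2n}|\omega_m\pi(m)\chi(m)|$. Two sets of $n+1$ nodes intersect, so this sum is at least $64^{-n}\|\pi\|\|\chi\|$. Finally, $\|\pi\|\ge\|p\|$ and $\|\chi\|\ge4^{-n}\|q\|$. ∎

The next lemma says that $G$ is almost monotone in each coordinate separately. The error does not depend on the thickness $\tau$.

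**Lemma 2.2** *For any $z,z'\in\Re^n$, the vectors $p=z-z'$ and $q=G(z)-G(z')$ satisfy $p_kq_k\ge-4\alpha\|p\|\|q\|$ for all $k$.*

**Proof.** Primes denote values at $z'$, and $\Delta$ denotes the value at $z$ minus the value at $z'$. We have $g_{k-1}=g_k-s_k^2g_k$ and

$$\Delta(s_k^2g_k)=(s_k+s_k')\Delta(s_kg_k)-s_ks_k'\Delta g_k.$$

Hence $|\Delta g_{k-1}|\le2|\Delta g_k|+2\alpha^{k-n}|q_k|$. Since $\Delta g_n=0$ and $\alpha\le1/4$, downward induction on $k$ gives

$$\alpha^{n-k}|\Delta g_k|\le4\alpha\|q\|.$$

Let $\hat p_k=\Delta r_k$ and $\hat q_k=\alpha^{n-k}g_k\Delta s_k$. Since $\sigma$ is nondecreasing and $g_k\ge0$, we have $\hat p_k\hat q_k\ge0$. Also,

$$|p_k-\hat p_k|=|\Delta a_k|\le\alpha\|p\|,\qquad |q_k-\hat q_k|=\alpha^{n-k}|s_k'\Delta g_k|\le4\alpha\|q\|.$$

If $p_kq_k<0$, then either $p_k\hat p_k\le0$ or $q_k\hat q_k\le0$. In the first case $|p_k|\le\alpha\|p\|$, and in the second case $|q_k|\le4\alpha\|q\|$. Either bound gives the claim. ∎

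Combining the two lemmas shows that $F$ belongs to our class, whatever the functions $a_k$ are.

**Proposition 2.1** *Let $F$ be given by Construction 2.1 and assume $2^L\ge1/(\alpha\tau)$. Then $F\in\mathcal F(n,\kappa,L)$. If $x$ is an approximate solution, or if $\|F(x)\|\le2^{-L}$, then $\|x-e\|\le1/4$ and $z=U(x-e)$ satisfies $|r_k(z)|<\tau$ for all $k$.*

**Proof.** Fix any $x,x'$. Let $u=x-x'$, $p=Uu$, $q=G(U(x-e))-G(U(x'-e))$ and $f=U^Tq$, so that $u^Tf=p^Tq$. Let $\Pi=\|p\|\|q\|$ and $P=\sum_i\max\{u_if_i,0\}$. By Lemma 2.2,

$$p^Tq\ge-4n\alpha\Pi,\qquad \sum_k|p_kq_k|\le p^Tq+8n\alpha\Pi.$$

Also $\sum_i|u_if_i|=2P-p^Tq$. Thus (2.4) gives $2^{-8n}\Pi\le2P+8n\alpha\Pi$, and (2.1) yields $P\ge2^{-8n}\Pi/4$. Using (2.1) again,

$$\langle u,f\rangle_\kappa=p^Tq+4\kappa P\ge(\kappa2^{-8n}-4n\alpha)\Pi\ge0.$$

Adding $\alpha^nu$ to $f$ raises each product $u_if_i$ by $\alpha^nu_i^2$, so

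$$\langle x-x',F(x)-F(x')\rangle_\kappa\ge\alpha^n\|x-x'\|^2. \tag{2.5}$$

Since $2^{-L}\le\alpha\tau\le\alpha^{n+1}$, this proves (1.2).

Each $G_k$ is $\alpha^{n-k}$ times a product of at most $n$ factors with values in $[-1,1]$, and each factor has Lipschitz constant $8/\tau$. Also $\|U^T\|\le n8^n$. Hence $F$ has Lipschitz constant $8n^264^n/\tau+1\le1/(\alpha\tau)$, and $\|F(0)\|\le n8^n+1\le1/\alpha$. This proves (1.3).

Now let $x$ be as in the statement and let $\epsilon=\alpha^{n+1}$. Define $z^\circ$ recursively by $z_k^\circ=a_k(z^\circ_{<k})$, and let $x^\circ=e+U^{-1}z^\circ$. Then $G(z^\circ)=0$, so

$$\|x^\circ-e\|\le8^n\alpha,\qquad \|F(x^\circ)\|\le8^n\epsilon.$$

For each $i$, either $|F_i(x)|\le\epsilon$, or else $F_i(x)>0$ and $x_i\le\epsilon<x_i^\circ$. In both cases

$$(x_i-x_i^\circ)(F_i(x)-F_i(x^\circ))\le2\cdot8^n\epsilon\,\|x-x^\circ\|.$$

By (1.4) and (2.5), $\|x-x^\circ\|\le10n8^n\alpha$, and so $\|x-e\|\le11n8^n\alpha\le1/4$.

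It follows that $x_i>\epsilon$ for all $i$, and hence $\|F(x)\|\le\epsilon$. Then (2.3) gives $\|U^TG(z)\|\le\alpha^n$, so $\|G(z)\|\le n8^n\alpha^n$ and $|s_kg_k|\le n8^n\alpha$ for all $k$. Therefore

$$1-g_0=\sum_{k=1}^ns_k^2g_k\le n^28^n\alpha<1.$$

Thus $g_0>0$, which forces $|s_k|<1$ and $|r_k(z)|<\tau$ for all $k$. ∎

In particular, the solution $x^*$ of (1.1) satisfies $x^*>0$ and $F(x^*)=0$, so it is strictly complementary.

## 3 Exponential Lower Bound

In this section, a *method* chooses points of $\Re^n$ adaptively, possibly at random, and finally outputs a point. At each chosen point it receives the value of $F$ and all partial derivatives of all orders. We count this as one evaluation and place no limit on other computation.

Assume (1.5). Take $\sigma$ to be $C^\infty$ and let

$$N=2^{L/(2n)},\qquad h_k=(\alpha^2/N)^{k-1},\qquad \tau=h_{n+1}=\alpha^{2n}2^{-L/2}.$$

By (1.5) we have $(2n+1)\log(1/\alpha)\le L/2$, so $2^L\ge1/(\alpha\tau)$.

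The function $\psi(t)=(\sigma(2t+1)-\sigma(2t-1))/2$ is nonnegative and vanishes outside $(-1,1)$. It satisfies $|\psi'|\le2$, and its integer translates sum to $1$. Let

$$a_k(z_{<k})=\alpha^2h_k\sum_{v\in\mathbb Z^{k-1}}\xi_{k,v}\prod_{i<k}\psi(z_i/h_k-v_i), \tag{3.1}$$

where the coefficients $\xi_{k,v}$ are independent and uniform on $[0,1]$. Then $0\le a_k\le\alpha^2$, and each partial derivative of $a_k$ is at most $2\alpha^2$ in magnitude. Since $2n\alpha\le1$, these functions are admissible in Construction 2.1. We obtain a random $C^\infty$ map $F\in\mathcal F(n,\kappa,L)$.

We call $\xi_{k,v}$ a level-$k$ coefficient *near* $z$ if $\|z_{<k}-h_kv\|\le h_k$. These coefficients determine $a_k$ on a neighborhood of $z_{<k}$. For fixed $z$, one of them has weight at least $2^{-n}$ in the sum in (3.1). Since $\alpha^2h_k=Nh_{k+1}$, it follows that

$$\Pr\{|r_k(z)|\le t\,h_{k+1}\}\le2^{n+1}t/N\qquad\forall t\ge0. \tag{3.2}$$

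We express the points chosen by a method in the variable $z=U(x-e)$ and call them queries. Suppose there are at most $T$ of them. The following procedure answers the queries and keeps track of what has been disclosed. A method can follow a layer cheaply over short distances once it has found it. For this reason, nearby queries are grouped together and only the first of each group, its *seed*, is counted.

**Procedure 3.1** *Declare each new query $z$ to be a seed of level $n+1$ and its own representative at that level. For $k=n,n-1,\dots,1$, perform:*

***Test Step:*** *Let $c$ be the representative of $z$ at level $k+1$. Unless this was done before, test $c$ at level $k$ by recording the outcome $+$, $-$ or $0$ according as*

$$r_k(c)>5Th_{k+1},\qquad r_k(c)<-5Th_{k+1},\qquad\text{or}\qquad |r_k(c)|\le5Th_{k+1}.$$

*If the outcome recorded for $c$ is $+$ or $-$, leave the loop.*

***Opening Step:*** *Otherwise, $z$ passes level $k$. If some earlier query $z'$ passed level $k$ and satisfies $\|z_{<k}-z'_{<k}\|\le2h_k$, then give $z$ the level-$k$ representative of the first such $z'$. If there is none, declare $z$ to be a seed of level $k$ and its own representative at that level. In either case, reveal the level-$k$ coefficients near $z$.*

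*Answer the query by differentiating (2.2)–(2.3). If the loop was left at level $k$ with outcome $\pm$, first replace $s_k$ by the constant $\pm1$.*

Setting $s_k=\pm1$ makes $g_j=0$ for all $j<k$. Hence the answer is computed from the recorded outcomes and the revealed coefficients alone.

**Lemma 3.1** *Procedure 3.1 answers every query correctly. A query that passes level $k$ satisfies $|r_k(z)|\le9Th_{k+1}$. A query with $|r_k(z)|<\tau$ for all $k$ passes every level.*

**Proof.** A query $z$ is joined to its representative $c$ at level $k+1$ by a chain of at most $T$ steps. Each step has length at most $2h_{k+1}$ in the first $k$ coordinates. The function $r_k$ depends only on these coordinates and has Lipschitz constant $2$, so

$$|r_k(z)-r_k(c)|\le4Th_{k+1}.$$

The outcome $0$ thus implies $|r_k(z)|\le9Th_{k+1}$. The outcome $\pm$ implies $\pm r_k(z)>Th_{k+1}\ge\tau$, in which case $s_k=\pm1$ on a neighborhood of $z$. All three claims follow. ∎

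Let $S_k$ be the total number of seeds of level $k$. The key estimate is that each seed of level $k$ costs, on average, many seeds of level $k+1$.

**Lemma 3.2** *Let $\delta=18T2^n/N$ and assume $\delta<1$. For any method making at most $T$ queries,*

$$\log(1/\delta)\,\mathrm E[S_k]\le(\log3)\,\mathrm E[S_{k+1}],\qquad k=1,\dots,n.$$

**Proof.** Fix $k$. Condition on the random choices of the method and on all coefficients of levels other than $k$. Let $C_k$ be the number of tests at level $k$. Each seed of level $k+1$ is tested at most once, so $C_k\le S_{k+1}$.

Consider a modified run in which the outcome of each level-$k$ test is drawn uniformly from $\{+,-,0\}$, independently of everything else. The rest of Procedure 3.1 is unchanged. The answers may now be false. If the method is undefined on them, we let it stop, and we stop it in any case after $T$ queries. In the modified run, the level-$k$ coefficients affect the history only by being revealed.

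Suppose that, in this run, a query $z$ is declared a seed of level $k$. Every earlier query that passed level $k$ is at distance more than $2h_k$ from $z$ in the first $k-1$ coordinates. Hence no level-$k$ coefficient near $z$ has been revealed. Given the history, these coefficients are still independent and uniform. By (3.2), the event

$$A_z=\{|r_k(z)|\le9Th_{k+1}\}$$

has conditional probability at most $\delta$. This event is decided by the coefficients that are revealed next. Conditioning on one seed after another, we see that the product

$$W=\prod_{z}\delta^{-1}\mathbf 1_{A_z},$$

taken over the level-$k$ seeds of the modified run, satisfies $\mathrm E[W]\le1$.

Now let $C_k$ and $S_k$ refer to the true run. Given all the coefficients, the modified run coincides with the true run with probability $3^{-C_k}$. When it does, $W=\delta^{-S_k}$ by Lemma 3.1. Therefore

$$\mathrm E\big[3^{-C_k}\delta^{-S_k}\big]\le1.$$

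Jensen's inequality gives $\log(1/\delta)\,\mathrm E[S_k]\le(\log3)\,\mathrm E[C_k]$. Using $C_k\le S_{k+1}$ and removing the conditioning completes the proof. ∎

The lower bound follows by applying Lemma 3.2 at every level.

**Theorem 3.1** *Assume $0<\kappa\le1$ and (1.5). For any method making at most $(L/(16n))^n$ evaluations, there is a $C^\infty$ map $F\in\mathcal F(n,\kappa,L)$ for which the method outputs an approximate solution with probability at most $2^{-n}$. For this $F$, the solution of (1.1) is strictly complementary and lies within distance $1/4$ of $e$.*

**Proof.** Let $Q=(L/(16n))^n$, so that $Q\ge5$. Treat the output as one more query, and take $T=\lfloor Q\rfloor+1\le1.2\,Q$.

Let $\lambda=L/(4n)$ and $\lambda_0=20n\log(2n)$, so that $\lambda\ge\lambda_0$. Since $\lambda_0\le(2n)^5$, we have $5+n\log\lambda_0\le\lambda_0$. Since $t-n\log t$ is increasing for $t\ge2n$, we also have $5+n\log\lambda\le\lambda$. Hence

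$$\log(1/\delta)=2\lambda-\log(18T2^n)\ge2\lambda-5-n\log\lambda\ge\lambda.$$

Run the method on the random map defined by (3.1). If the output is an approximate solution, then it passes every level by Proposition 2.1 and Lemma 3.1, and so $S_1\ge1$. By Lemma 3.2, $S_{n+1}\le T$ and $\log3<1.6$, the probability of this event is at most

$$\mathrm E[S_1]\le T(1.6/\lambda)^n\le1.2\,(0.4)^n\le2^{-n}.$$

The same bound then holds for some realization of $F$. The last assertion follows from Proposition 2.1. ∎

Theorem 3.1 applies to any path-following method, whatever its scaling, neighborhood and step rule. It applies even though the problem is solvable and strictly complementary, which are the hypotheses used in [21] for affine maps. Thus the smoothness hypotheses in the analyses of nonlinear $P_*(\kappa)$ problems cannot simply be dropped in favor of a better algorithm.

By Proposition 2.1, the same lower bound holds for finding an $x$ with $\|F(x)\|\le2^{-L}$. The Jacobian of $F$ is everywhere a $P$-matrix, by (1.2). So the bound also applies to inverting the maps in the global univalence theorem of Gale and Nikaido [8].

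## 4 Optimality of Nested Bisection

Nested bisection is a standard method (see [7] for its use on contractions). We include an analysis in order to match Theorem 3.1. Let

$$\Phi(x)=\min\{x,F(x)\},\qquad K=5n4^L,\qquad \Gamma=2^{L+2}K.$$

**Lemma 4.1** *Assume $0\le\kappa\le1$, $L\ge0$ and $F\in\mathcal F(n,\kappa,L)$. Then $\Phi$ has Lipschitz constant $2^L$. For any $x\ne x'$, there is an $i$ such that $x_i-x_i'$ and $\Phi_i(x)-\Phi_i(x')$ have the same sign and are both at least $\|x-x'\|/K$ in magnitude.*

**Proof.** For every $i$, the number $\Phi_i(x)-\Phi_i(x')$ lies between $x_i-x_i'$ and $F_i(x)-F_i(x')$. This gives the Lipschitz bound. By (1.2) and (1.4), some $i$ satisfies

$$(x_i-x_i')(F_i(x)-F_i(x'))\ge2^{-L}\|x-x'\|^2/(5n).$$

The two factors have the same sign. Each is at most $2^L\|x-x'\|$ in magnitude, so each is at least $\|x-x'\|/K$ in magnitude. The same is then true of any number between them. ∎

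**Theorem 4.1** *Assume $0\le\kappa\le1$ and $L\ge\log(20n)$. There is a deterministic method that finds an approximate solution for every $F\in\mathcal F(n,\kappa,L)$ using at most $(16nL)^n$ values of $F$.*

**Proof.** We define routines $B_{n+1},\dots,B_1$. Given $u\in\Re^{k-1}$ with $\|u\|\le\Gamma^{k-1}$, the routine $B_k$ returns a point $x$, together with $\Phi(x)$, such that

$$x_{<k}=u,\qquad |\Phi_i(x)|\le\Gamma^{-k}\quad\forall i\ge k.$$

The routine $B_{n+1}$ makes a single evaluation, at $u$.

Suppose $B_{k+1}$ has been defined. For $|t|\le\Gamma^k$, let $x(t)$ be its output on $(u,t)$. The point $x^0=(u,0)$ satisfies $\|\Phi(x^0)\|\le2^{L+1}\Gamma^{k-1}$. For $t=\pm\Gamma^k$, apply Lemma 4.1 to $x(t)$ and $x^0$. The resulting index has $i\ge k$ and

$$|\Phi_i(x(t))-\Phi_i(x^0)|\ge\Gamma^k/K=2^{L+2}\Gamma^{k-1}.$$

Hence $|\Phi_i(x(t))|>1$, which rules out $i>k$. It follows that $\Phi_k(x(t))$ has the sign of $t$.

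Bisection on $t$ now produces $x=x(t)$ and $x'=x(t')$ with $0<t-t'\le\Gamma^{-k-1}$ and $\Phi_k(x)\ge0\ge\Phi_k(x')$. Apply Lemma 4.1 to these two points. Whether $i=k$ or $i>k$, we obtain $\|x-x'\|\le2K\Gamma^{-k-1}$. Thus

$$|\Phi_k(x)|\le2^{L+1}K\Gamma^{-k-1}\le\Gamma^{-k},$$

and $B_k$ may return $x$.

Since $\log\Gamma=3L+\log(20n)\le4L$, the routine $B_k$ calls $B_{k+1}$ at most $4+(2k+1)\log\Gamma\le16nL$ times. Finally, $B_1$ returns an approximate solution because $\Gamma^{-1}\le2^{-L}$. ∎

Thus, for fixed $n$ and $\kappa\in(0,1]$, the number of evaluations required is $\Theta(L^n)$ as $L\to\infty$. Neither derivatives nor randomization change this order.

## 5 Hardness for Maps Given by Programs

Theorem 3.1 does not cover methods that inspect the code for $F$. To treat these, we reduce from the following promise problem. Up to indexing and padding, it is the Sink-of-Verifiable-Line problem of [1], [4].

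**Line problem.** A *label* is an integer in $\{0,\dots,2^w-1\}$. We are given a label $v_0$ and Boolean circuits Next and Ver, each taking an $n$-bit index and a label. It is promised that the labels defined by $v_{i+1}=\mathrm{Next}(i,v_i)$ satisfy

$$\mathrm{Ver}(i,v)=1\iff v=v_i,\qquad 0\le i<2^n.$$

The task is to find $v_{2^n-1}$.

We use a continuous version of Bennett's reversible pebbling [3], which is applied to related discrete problems in [1], [4], [7], [10]. Write $[t]=\min\{1,\max\{0,t\}\}$, and let

$$\ell_k=(2^{-w-6}\alpha)^k,\qquad \tau=\ell_n/8,\qquad \sigma(t)=[t]-[-t].$$

For $z\in\Re^n$, start with $b_1=0$ and $\theta_1=1$, and define for $k=1,\dots,n$

$$\begin{aligned}
m_k&=b_k+2^{n-k}, & a_k&=\ell_k\,v_{m_k}\,[4\theta_k-1],\\
\gamma_k&=\big[\,2-8\,|z_k/\ell_k-v_{m_k}|\,\big], & \rho_k&=\min\{\gamma_k,[2\theta_k-1]\},\\
\theta_{k+1}&=\min\{[4\theta_k],|2\rho_k-1|\},\qquad & b_{k+1}&=\begin{cases}m_k&\text{if }\rho_k>1/2,\\ b_k&\text{otherwise.}\end{cases}
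\end{aligned} \tag{5.1}$$

Here $m_k<2^n$, and $b_k,\theta_k,m_k,a_k$ depend only on $z_{<k}$. The variable $z_k$ is meant to hold the label of position $m_k$. While it does not, the later variables work forward from $b_k$. Once it does, they work forward from $m_k$. The factor $\theta_{k+1}$ takes them to zero at the point where this switch occurs.

**Lemma 5.1** *The functions $a_k$ in (5.1) take values in $[0,\alpha]$ and have Lipschitz constant $\alpha$.*

**Proof.** We show by induction that $\theta_k$ has Lipschitz constant $16/\ell_{k-1}$, and that $b_k$ is locally constant on $\{\theta_k>0\}$. This is clear for $k=1$. Assume it for $k$.

On the open set $\{\theta_k>0\}$, the label $v_{m_k}$ is locally constant. There $\rho_k$ is continuous, and $\theta_{k+1}$ has local Lipschitz constant

$$\max\{64/\ell_{k-1},\,16/\ell_k\}=16/\ell_k.$$

On the open set $\{\theta_k<1/2\}$, we have $\rho_k=0$ and $\theta_{k+1}=[4\theta_k]$, so the same local bound holds. These two sets cover the whole space, and so the bound is global. If $\theta_{k+1}>0$, then $\theta_k>0$ and $\rho_k\ne1/2$, so $b_{k+1}$ is locally constant. This completes the induction.

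The function $a_k$ vanishes on $\{\theta_k<1/4\}$. On $\{\theta_k>0\}$ it has local Lipschitz constant $2^{w+6}\ell_k/\ell_{k-1}=\alpha$. Finally, $0\le a_k\le2^w\ell_1\le\alpha$. ∎

Thus Construction 2.1 applies. The functions $a_k$ may be hard to compute, but the next lemma shows that they are easy wherever $F$ depends on them. We will use the following consequence of (5.1) and $\tau\le\ell_j/8$:

$$\theta_j=1\ \text{ and }\ |r_j|<\tau\quad\Longrightarrow\quad\gamma_j=1,\quad\theta_{j+1}=1,\quad b_{j+1}=b_j+2^{n-j}. \tag{5.2}$$

**Lemma 5.2** *The resulting map $F$ can be evaluated exactly at any rational point, in time polynomial in the length of that point, the size of the line problem and $\log(1/\kappa)$.*

**Proof.** Let $z=U(x-e)$. We first make a pass in the order $k=1,\dots,n$. We can have $\gamma_k>0$ only if the integer nearest to $z_k/\ell_k$ is $v_{m_k}$, and Ver decides whether this is so. Hence we can compute every $m_k,\gamma_k,\rho_k,\theta_{k+1},b_{k+1}$, and we learn $v_{m_k}$ whenever $\gamma_k>0$. Since $b_{k+1}\ne b_k$ requires $\gamma_k>0$, we also know $v_{b_k}$ for $k=1,\dots,n+1$.

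We then compute $G_k$ in the order $k=n,\dots,1$. If $|r_j|\ge\tau$ for some $j>k$, then $G_1=\dots=G_k=0$ and we are done. Otherwise we need $a_k$, and there are three cases.

- If $\theta_k\le1/4$, then $a_k=0$.
- If $\gamma_k>0$, then $v_{m_k}$ is already known.
- If $\theta_k>1/4$ and $\gamma_k=0$, then $\theta_{k+1}=1$ and $b_{k+1}=b_k$. Applying (5.2) for $j=k+1,\dots,n$ gives $b_{n+1}=m_k-1$. One call to Next then yields $v_{m_k}$.

All numbers that occur have polynomial length. ∎

**Theorem 5.1** *Given a rational $\kappa\in(0,1]$ and an instance of the line problem satisfying its promise, one can construct in polynomial time an integer $L=O(n(n+w+\log(1/\kappa)))$ and a polynomial-time program that evaluates some $F\in\mathcal F(n,\kappa,L)$ exactly at rational points. From any rational approximate solution for $F$, the label $v_{2^n-1}$ can be computed in polynomial time.*

**Proof.** Take $L=\log(1/(\alpha\tau))$ and use Lemmas 5.1 and 5.2 together with Proposition 2.1. At an approximate solution we have $|r_k|<\tau$ for all $k$. Since $\theta_1=1$, repeated use of (5.2) gives $m_n=2^n-1$ and $\gamma_n=1$. Thus $v_{2^n-1}$ is the integer nearest to $z_n/\ell_n$. ∎

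In the promise version of Unique End of Potential Line [7], circuits describe a single directed path with a known first vertex. They recognize its vertices and compute their successors. They also compute an integer potential in $[0,2^n)$ that starts at $0$ and strictly increases along the path. The task is to find the last vertex.

This problem reduces to the line problem. Let $v_i$ be the last vertex of potential at most $i$. The circuit Next moves to the successor exactly when the successor has potential $i+1$. The circuit Ver checks that its input is a vertex of potential at most $i$ whose successor, if there is one, has potential greater than $i$.

Consequently, suppose that for a single fixed $\kappa>0$ some algorithm solves our problem in time polynomial in $n$, $L$ and the size and running time of the program for $F$. By the promise-preserving reductions in [7], we could then solve in polynomial time every LCP with a $P$-matrix, however large the parameter $\kappa$ of that matrix. We could also find the sink of any unique sink orientation of a cube given by a circuit. By [4], no such algorithm exists if there are subexponentially secure indistinguishability obfuscators and injective one-way functions.
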